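# The Exact Neighborhood of SGD-Based Knowledge Distillation: Theory and Guidelines

Claude

*Autonomous unpublished manuscript*

## Abstract

In knowledge distillation (KD), a student trained by stochastic gradient descent (SGD) on noisy Bayes class probabilities (BCPs) approaches the Bayes risk up to a neighborhood term. Under a Polyak–Łojasiewicz (PL) condition, Morad, Shlezinger and Eldar bounded this term by $(L/\mu)\alpha\sigma^*$ for unbiased teachers. Here $\alpha$ is the step-size, $\sigma^*$ is the gradient noise and $L/\mu$ is the condition number. We determine the neighborhood under the same assumptions on the student, and allow the teacher to be biased. Below a threshold on the noise level, its leading term is $B_\parallel/2+\alpha\sigma^*/4$, where $B_\parallel$ is the part of the teacher's squared bias that the student can represent. The condition number disappears. The estimate is two-sided, non-asymptotic and dimension-free, and it holds for the last iterate from any initialization. The threshold has the optimal order in the condition number: a constant factor above it, the factor $L/\mu$ is necessary.

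## 1 Introduction

KD trains a student on the class probabilities predicted by a teacher (Hinton et al., 2015). When these predictions are regarded as estimates of the BCPs, one can ask how their errors propagate through SGD. Morad et al. (2026, Theorem 4) studied this question for an $L$-smooth, $\mu$-PL risk with expected smoothness constant $\mathcal L$. For a teacher with zero-mean errors and $\alpha\le\mu/(2L\mathcal L)$, they showed that the excess risk $F$ satisfies

$$\mathbb E F(\theta^t)\le(1-\alpha\mu)^tF(\theta^0)+\frac L\mu\,\alpha\sigma^*.\tag{1}$$

This leaves two questions. The first is whether the teacher's noise is really amplified by the condition number. The second is what happens with a biased teacher, a case those authors list among their limitations. Every imperfect deterministic teacher is biased.

**Contributions** We answer both questions. Let $N$ be the combined noise level, essentially the teacher's squared bias plus $\alpha\sigma^*$. Let $\kappa=L/\mu$, and suppose for this summary that $\mathcal L\asymp L$ and that the BCPs are bounded below by a constant.

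- For $N\lesssim\kappa^{-2}$, the neighborhood is $O(N)$, and we identify its leading term for every problem (Theorem 2). This is our main result.
- For $\kappa^{-2}\lesssim N\lesssim\kappa^{-1}$, the best neighborhood term in a bound of the form (1) has order $\kappa N$ (Proposition 2 and Theorem 3).
- A squared bias of order $\kappa^{-1}$ can make the risk diverge (Theorem 3).

For a perfect teacher, we also reduce the coefficient of $\log(1/\epsilon)$ in the iteration count from order $\kappa^2$ to order $\kappa$, with high probability (Theorem 1).

The upper bounds rest on one observation. Expected smoothness is assumed for the one-hot loss, whereas the proof of (1) uses it only for the soft-label loss. The one-hot version controls the gradient of every log-probability of the student. Together with the fact that probabilities sum to one, this forces the risk to be nearly quadratic below an explicit level.

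## 2 Related Works

**Bayesian Perspective on KD** Menon et al. (2021) and Dao et al. (2021) bound the student's statistical error through the teacher's distance from the BCPs. Safaryan et al. (2023) interpret distillation as partial variance reduction. Xie et al. (2026) compare asymptotic covariances of averaged SGD with and without distillation in generalized linear models. The closest work is Morad et al. (2026), whose setting we adopt.

**SGD under the PL Condition** General analyses give step-size restrictions and neighborhoods of the type in (1) (Gower et al., 2021; Khaled & Richtárik, 2023). Ajalloeian & Stich (2020) treat biased gradients, and our Proposition 2 follows their descent argument. Under interpolation, the recent high-probability rate of Galli et al. (2026) has exponent proportional to $\kappa^{-2}$. Faster local rates are known under an aiming condition (Liu et al., 2023), and asymptotically for $C^2$ objectives (Kassing & Kruse, 2026). Our Theorem 1 uses the argument of Liu et al., after deriving aiming from the KD assumptions.

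**Linearization of SGD** The constant $\alpha\sigma^*/4$ is familiar from small-step expansions at nondegenerate minima (Pflug, 1986; Dieuleveut et al., 2020). Comparison with a linear process is also standard (Polyak & Juditsky, 1992; Damian et al., 2021). Our contribution is to establish this behavior without convexity or second derivatives, and to find its range of validity. The use of normalization to obtain second-order information from first-order hypotheses is inspired by differentiability in quadratic mean (Pollard, 1997). The noise-induced trap in Theorem 3 is related in spirit to the drift studied by Blanc et al. (2020).

## 3 Analysis of SGD-Based Learning from General Teachers

We first describe the geometry implied by the assumptions, and then treat perfect and imperfect teachers. All proofs are in Appendix B.

### 3.1 Preliminaries

**Learning Framework** An input $x$ and a class $k\in\{1,\dots,K\}$, $K\ge2$, are drawn from $\mathcal P$. The BCPs are $p_k(x)=\mathcal P(k\mid x)$. As in Morad et al. (2026), they are bounded away from zero: $p_k(x)\ge p_{\min}>0$.

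The student outputs a positive probability vector $\phi_\theta(x)$, with $\theta\in\mathbb R^d$. Its one-hot loss is $f_{x,k}(\theta)=-\log\phi_{\theta,k}(x)$. For a minimizer $\theta^*$ of the risk, the excess risk is

$$F(\theta)=\mathbb E[f_{x,k}(\theta)-f_{x,k}(\theta^*)].$$

We exclude the trivial case $F\equiv0$.

**SGD-based KD** At each step the student receives an independent copy of a pair $(x,q)$, where $x\sim\mathcal P$ and $q\in\mathbb R^K$ is the teacher's possibly random output. The update is

$$\theta^{t+1}=\theta^t-\alpha g_t(\theta^t),\qquad g(\theta)=\sum_kq_k\nabla f_{x,k}(\theta),\tag{2}$$

where $g_t$ is $g$ evaluated on the $t$-th pair. We write $F_t=F(\theta^t)$ and $\bar q(x)=\mathbb E[q\mid x]$. The teacher is *unbiased* if $\bar q=p$.

**Assumptions & Definitions** We keep the numbering of Morad et al. (2026). Their AS1, strong quasi-convexity, implies AS2 and is not needed.

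- **AS2** (PL condition). $\|\nabla F(\theta)\|^2\ge2\mu F(\theta)$ for all $\theta$.
- **AS3** (Expected smoothness). Each $f_{x,k}$ is differentiable, $\nabla F$ is $L$-Lipschitz, and $\mathbb E\|\nabla f_{x,k}(\theta)-\nabla f_{x,k}(\theta^*)\|^2\le2\mathcal LF(\theta)$ for all $\theta$.
- **AS4** (Student expressiveness). Some parameter realizes the BCPs. Hence $\phi_z=p$ almost surely at every minimizer $z$.

As in the proof of (1), the constant $\mathcal L$ is also taken to satisfy

$$\mathbb E\|g(\theta)-g(\theta^*)\|^2\le2\mathcal LF(\theta).\tag{3}$$

For an unbiased teacher that outputs probability vectors, (3) follows from AS3 by Jensen's inequality. For a biased one, it follows after multiplying $\mathcal L$ by $\operatorname{ess\,sup}\max_k\bar q_k/p_k\le1/p_{\min}$.

**Definition 1** (Fisher matrix). Let $s=\nabla f_{x,k}(\theta^*)$ and $H=\mathbb E[ss^\top]$. We denote by $P$ the orthogonal projection onto the range of $H$, and by $H^+$ the pseudoinverse. For a positive semidefinite $A$, let $\|v\|_A^2=v^\top Av$.

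**Definition 2** (Bias and gradient noise). Let $w(x,k)=\bar q_k(x)/p_k(x)-1$, $\xi=g(\theta^*)$ and $b=\mathbb E\xi$. Define

$$B=\mathbb Ew^2,\qquad B_\parallel=\|b\|_{H^+}^2,\qquad\sigma^*=\mathbb E\|\xi\|^2,\qquad\sigma=\max\Big\{\sigma^*,\sqrt{\alpha L\,\mathbb E\|\xi\|^4}\Big\}.$$

The *noise level* and the *leading neighborhood* are, respectively,

$$N=B+\alpha\sigma,\qquad N^*=\frac{B_\parallel}2+\frac{\alpha\sigma^*}4.$$

The quantity $B$ is the mean $\chi^2$-divergence of $\bar q$ from $p$. The quantity $B_\parallel\le B$ is the squared norm of the projection of $w$ onto the span of the coordinates of $s$.

We have $\sigma=\sigma^*$ whenever the kurtosis $\mathbb E\|\xi\|^4/(\sigma^*)^2$ is at most $1/(\alpha L)$. Appendix A shows that the fourth moment is automatically finite for teachers that output probability vectors.

### 3.2 Supervision with Perfect BCPs

**BCP-Based Risk** The risk is nearly quadratic once it falls below a small multiple of

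$$F_c=\frac{p_{\min}\,\mu}{\mathcal L}.$$

**Proposition 1.** *Let AS2–AS4 hold. The minimizers of $F$ form the affine space $\theta^*+\ker H$, and $\mu P\preceq H\preceq\min\{L,\mathcal L\}P$.*

*For any $\theta$, let $\delta=P(\theta-\theta^*)$ and $\gamma=\|\delta\|\sqrt{8\mathcal L/p_{\min}}$. Then $\gamma\le4\sqrt{F(\theta)/F_c}$. If $\gamma\le1/4$, then*

$$\big|2F(\theta)-\|\delta\|_H^2\big|\le3\gamma\|\delta\|_H^2,\qquad\big|\langle\nabla F(\theta),\delta\rangle-\|\delta\|_H^2\big|\le3\gamma\|\delta\|_H^2,\tag{4}$$

$$\|P\nabla F(\theta)-H\delta\|_{H^+}\le6\sqrt{F(\theta)/F_c}\;\|\delta\|_H.\tag{5}$$

**BCP-Based SGD Learning** For $q=p$, Morad et al. (2026, Theorem 2) require $\alpha\le\mu/(L\mathcal L)$. They reach accuracy $\epsilon$ in $(L\mathcal L/\mu^2)\log(F_0/\epsilon)$ steps. By Proposition 1, this small step-size is needed only for a period independent of $\epsilon$.

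**Theorem 1.** *Let AS2–AS4 hold, let $q=p$, and fix $\beta\in(0,1)$. Run (2) with $\alpha=\mu/(L\mathcal L)$ for*

$$t_0=\left\lceil\frac{L\mathcal L}{\mu^2}\log\Big(1+\frac{5184\,F_0}{\beta F_c}\Big)\right\rceil$$

*steps, and with $\alpha=1/\mathcal L$ afterwards. There is an event $\mathcal E$ of probability at least $1-\beta$ such that*

$$\mathbb E[F_t\mathbf 1_{\mathcal E}]\le\beta\Big(1-\frac\mu{2\mathcal L}\Big)^{t-t_0}\qquad\text{for all }t\ge t_0.$$

By Markov's inequality, $t_0+\lceil(2\mathcal L/\mu)\log(1/\epsilon)\rceil$ steps give accuracy $\epsilon$ with probability at least $1-2\beta$.

### 3.3 Supervision with Noisy and Biased BCPs

**Noisy BCP-Based SGD Learning** We first extend (1) to biased teachers.

**Proposition 2.** *Let AS2–AS4 and (3) hold. If $\alpha\le\mu/(2L\mathcal L)$ and $B\le\mu/(256\mathcal L)$, then*

$$\mathbb EF_t\le(1-\alpha\mu)^tF_0+\frac{4L}\mu(B+\alpha\sigma^*).$$

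Our main theorem says that when $LN/\mu$ is small compared with $F_c$, the factor $L/\mu$ can be removed.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let AS2–AS4 and (3) hold, and suppose that*

$$\omega:=\frac{\alpha L\mathcal L}\mu\le\frac12,\qquad\eta:=\frac{L\mathcal L\,N}{\mu^2p_{\min}}\le c.$$

*Then, for every $\theta^0$ and every $t\ge0$,*

$$\left|\mathbb EF_t-\Big(\frac{B_\parallel}2+\frac{\alpha\sigma^*}4\Big)\right|\le Ce^{-\alpha\mu t/4}\Big(F_0+\frac L\mu N\Big)+CN\sqrt{\omega+\eta}.\tag{6}$$

The condition $\omega\le1/2$ is exactly the step-size range of (1). Theorem 2 has four consequences.

1. *Neighborhood.* For an unbiased teacher with $\sigma=\sigma^*$, the term $(L/\mu)\alpha\sigma^*$ becomes $O(\alpha\sigma^*)$. As $\omega,\eta\to0$, it equals $(1+o(1))\alpha\sigma^*/4$, uniformly over problems.
2. *Iteration count.* For an unbiased teacher with $\sigma^*>0$ and a finite fourth moment, take $\alpha=\epsilon/\sigma^*$ with $\epsilon$ sufficiently small. Accuracy $\epsilon$ is reached in $O\big(\frac{\sigma^*}{\mu\epsilon}\log\frac{F_0}\epsilon\big)$ steps, a factor $L/\mu$ fewer than (1) requires.
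3. *Parameters.* The squared distance to the minimizers is at most $2F/\mu$, so its neighborhood is $O(N/\mu)$. Morad et al. (2026, Theorem 3) obtain this order under the stronger AS1, for unbiased teachers.
4. *Bias.* To leading order, the student inherits only the representable part of the teacher's bias, and does not amplify it.

**Sharpness** The conditions on $\eta$ in Theorem 2 and on $B$ in Proposition 2 have the correct order in the condition number.

**Theorem 3.** *There are absolute constants $\Lambda,C,c>0$ such that the following holds whenever $\mu\le c$, $\alpha\le\mu/(2\Lambda^2)$ and $C\mu^2\le\nu\le\mu$. Each problem below satisfies AS2–AS4 and (3) with $L=\mathcal L=\Lambda$ and $p_{\min}\ge1/4$, and its teacher outputs probability vectors.*

*(a) There is a problem with a deterministic teacher, $\nu\le N\le4\nu$ and $F_0\le C\nu/\mu$, such that $F_t\ge c\nu/\mu$ for all $t$.*

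*(b) If $\nu\le\alpha$, there is a problem with an unbiased teacher, $N=\alpha\sigma^*=\nu$ and $F_0\le C\nu/\mu$, such that $\mathbb EF_t\ge c\nu/\mu$ for all $t\le e^{c/\sqrt\mu}/\alpha$.*

*(c) There is a problem with a deterministic teacher and $B=\mu$, such that $F_t\to\infty$ almost surely.*

At $\nu=C\mu^2$, the parameter $\eta$ in (a) and (b) is bounded by an absolute constant. For small $\mu$, the horizon in (b) is far longer than the transients in (1) and (6). Thus the best neighborhood term changes from order $N$ to order $(L/\mu)N$ as $N$ grows by a constant factor.

## 4 Guidelines for Designing Teachers

Because (6) is two-sided, it can be used to compare teachers. The following statements concern $N^*$, and so describe the risk up to the error in (6).

**Bayesian Teachers** Suppose $q$ averages $S$ conditionally independent posterior predictions. Then $B_\parallel$ does not depend on $S$. The law of total variance gives $\sigma^*=\sigma_0+\sigma_1/S$, with $\sigma_0,\sigma_1$ independent of $S$. Additional samples can therefore reduce $N^*$ by at most $\alpha\sigma_1/4$. At small step-sizes, the accuracy of the posterior predictive mean matters more. This agrees with the weak dependence on $S$ observed by Morad et al. (2026).

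**Distillation Weight** Consider the target $(1-\lambda)y+\lambda q$, where the one-hot label $y$ is independent of $q$ given $x$. Let $N_T$ be the value of $N^*$ for the teacher alone, and let $N_H=\alpha\operatorname{tr}(H)/4$ be its value for labels alone. Since $\mathbb E[s\mid x]=0$, the cross term vanishes and

$$N^*(\lambda)=\lambda^2N_T+(1-\lambda)^2N_H.$$

The best weight is $\lambda=N_H/(N_H+N_T)$, with value $N_HN_T/(N_H+N_T)$. If $B_\parallel>0$, this weight tends to zero with the step-size.

## 5 Conclusion

The assumptions used to analyze SGD-based KD imply that the risk is nearly quadratic below an explicit level. When the noise is small enough for SGD to enter that region, the leading neighborhood is $B_\parallel/2+\alpha\sigma^*/4$. With slightly more noise, SGD can be trapped outside it, and amplification by the condition number does occur.

## Appendix A: Basic Facts and Inequalities

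Let $Z$ be the set of minimizers. For functions of $(x,k)$, write $|\cdot|_2$ for the norm of $L^2(\mathcal P)$.

**Gradient flow.** We recall a standard argument (see Karimi et al., 2016). Along the gradient flow, AS2 gives $-\frac d{dt}\sqrt F\ge\sqrt{\mu/2}\,\|\nabla F\|$ while $F>0$. The flow from $\theta$ therefore converges to a point of $Z$, and its length after time $t$ is at most $e^{-\mu t}\sqrt{2F(\theta)/\mu}$. Hence

$$F(\theta)\ge\tfrac\mu2\operatorname{dist}(\theta,Z)^2.\tag{7}$$

The endpoint map is a locally uniform limit of continuous maps, and its image is $Z$. So $Z$ is connected.

**Likelihood ratios.** Define

$$u_\theta(x,k)=\log\frac{p_k(x)}{\phi_{\theta,k}(x)},\qquad r_\theta=1-e^{-u_\theta},\qquad\Delta_\theta=\nabla u_\theta-s.$$

Then $F=\mathbb Eu_\theta$, the function $r_\theta$ is bounded, and AS3 reads $\mathbb E\|\Delta_\theta\|^2\le2\mathcal LF(\theta)$. The identity $\sum_k\phi_{\theta,k}=1$ and its derivative give

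$$\mathbb E[r_\theta\mid x]=0,\qquad\mathbb E[\nabla u_\theta\mid x]=\mathbb E[r_\theta\nabla u_\theta\mid x],\qquad\mathbb E[s\mid x]=0.\tag{8}$$

An everywhere differentiable function on an interval is the integral of its derivative, provided that derivative is integrable (Rudin, 1987, Theorem 7.21). By AS3 and Tonelli's theorem, this applies almost surely to $u$ along any fixed segment. Minkowski's inequality then gives

$$|u_{\theta+tv}-u_\theta-t\langle s,v\rangle|_2\le t\|v\|\max_{0\le t'\le t}\sqrt{2\mathcal LF(\theta+t'v)}.\tag{9}$$

**Lemma 1.** *If $\mathbb E[l\mid x]=0$, then*

$$|u_\theta-r_\theta|_2\le p_{\min}^{-1/2}|u_\theta-l|_2,\qquad|r_\theta-l|_2\le2p_{\min}^{-1/2}|u_\theta-l|_2.$$

*Proof.* The function $\psi=u_\theta-r_\theta$ is nonnegative, so $\psi(x,k)\le\mathbb E[\psi\mid x]/p_{\min}$. By (8), $\mathbb E[\psi\mid x]=\mathbb E[u_\theta-l\mid x]$. Thus

$$\mathbb E\psi^2\le\frac{\mathbb E\big(\mathbb E[\psi\mid x]^2\big)}{p_{\min}}\le\frac{|u_\theta-l|_2^2}{p_{\min}}.$$

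The second claim follows from $r_\theta-l=(u_\theta-l)-\psi$. ∎

Apply Lemma 1 at $\theta^*+tv$ with $l=t\langle s,v\rangle$. By (9) and $L$-smoothness, $|\psi|_2=O(t^2)$. Since $\psi/t^2\to\langle s,v\rangle^2/2$ pointwise, Fatou's lemma gives $\mathbb E\|s\|^4<\infty$. In particular, $H$ is finite. If $q$ is a probability vector, Jensen's inequality gives $\mathbb E\|\xi\|^4\le\mathbb E\|s\|^4/p_{\min}<\infty$.

By (9), difference quotients of $u$ are bounded in $L^2$, so we may differentiate under the expectation. With (8), this gives

$$\nabla F(\theta)=\mathbb E\Delta_\theta=\mathbb E[r_\theta(s+\Delta_\theta)].\tag{10}$$

The first expression yields $\|\nabla F\|^2\le2\mathcal LF$, and smoothness yields $\|\nabla F\|^2\le2LF$. These bounds make $\sqrt F$ Lipschitz, so

$$F(\theta)\le\tfrac12\min\{L,\mathcal L\}\operatorname{dist}(\theta,Z)^2.\tag{11}$$

**The stochastic gradient.** Almost surely, $s$ and $\xi$ lie in the range of $H$. Bessel's inequality gives

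$$\|\mathbb E[ls]\|_{H^+}\le|l|_2\qquad\text{for all }l\in L^2(\mathcal P).\tag{12}$$

Write $g(\theta)=\xi+m(\theta)$. Then $b=\mathbb E[ws]$ and $\mathbb Em=\nabla F+b_1$, where $b_1=\mathbb E[w\Delta_\theta]$. Using (3), (12) and Cauchy–Schwarz,

$$B_\parallel\le B,\qquad\|b_1\|^2\le2B\mathcal LF,\qquad\mathbb E\|m\|^2\le2\mathcal LF,\qquad\mathbb E\|g\|^2\le3\mathcal LF+3\sigma^*.\tag{13}$$

The last bound uses $\|m+\xi\|^2\le\frac32\|m\|^2+3\|\xi\|^2$.

## Appendix B: Detailed Proofs

### B.1 Proof of Proposition 1

Fix any $z\in Z$ and any $v$ with $\gamma:=\|v\|\sqrt{8\mathcal L/p_{\min}}\le1/4$. Put

$$l=\langle s,v\rangle,\qquad\varphi(t)=F(z+tv),\qquad M=\max_{[0,1]}\varphi,\qquad D=\gamma\sqrt M.$$

Then $|l|_2=\|v\|_H$, and AS3 gives $|\langle\Delta_{z+tv},v\rangle|_2\le D$ for $t\in[0,1]$. Since $u_z=0$, (9) and Lemma 1 give

$$|r_{z+tv}-tl|_2\le tD.\tag{14}$$

By (10), $\varphi'(t)=\mathbb E[r_{z+tv}(l+\langle\Delta_{z+tv},v\rangle)]$. Hence

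$$\big|\varphi'(t)-t\|v\|_H^2\big|\le t\,(2D\|v\|_H+D^2).\tag{15}$$

Integrating gives $2M\le(\|v\|_H+\gamma\sqrt M)^2$. Since $\sqrt2-\gamma\ge1$, we obtain $\sqrt M\le\|v\|_H$ and $D\le\gamma\|v\|_H$. The right side of (15) is therefore at most $3t\gamma\|v\|_H^2$. Integrating over $[0,1]$, and evaluating at $t=1$, proves both inequalities in (4) at the point $z+v$, with $v$ in place of $\delta$.

In particular, for all such $v$, we have $z+v\in Z$ if and only if $Hv=0$. So $Z$ is a union of uniformly separated translates of $\ker H$. As $Z$ is connected, $Z=\theta^*+\ker H$.

It follows that $\operatorname{dist}(\theta,Z)=\|\delta\|$, and the bound on $\gamma$ follows from (7). Taking $z=\theta-\delta$ and $v=\delta$ proves (4). Letting $\delta\to0$ in (4), and using (7) and (11), gives the bounds on $H$.

Finally, (10) gives

$$P\nabla F-H\delta=\mathbb E[(r_\theta-l)s]+P\,\mathbb E[r_\theta\Delta_\theta].$$

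By (12) and (14), the $H^+$-norm of this vector is at most

$$\Big(\gamma+(1+\gamma)\sqrt{2\mathcal LF/\mu}\Big)\|\delta\|_H\le6\sqrt{F/F_c}\,\|\delta\|_H.\qquad∎$$

### B.2 Proof of Theorem 1

Here $\xi=0$ and $b_1=0$. In the first stage, smoothness and AS2 give

$$\mathbb E[F_{t+1}\mid\theta^t]\le(1-2\alpha\mu+\alpha^2L\mathcal L)F_t=\Big(1-\frac{\mu^2}{L\mathcal L}\Big)F_t.$$

Let $\delta_t=P(\theta^t-\theta^*)$ and $R^2=p_{\min}/(2592\mathcal L)$. By (7) and the choice of $t_0$, $\mathbb E\|\delta_{t_0}\|^2\le\beta R^2$.

If $\|\delta_t\|\le R$, then $\gamma\le1/18$. In the second stage, (4) and (13) then give

$$\mathbb E[\|\delta_{t+1}\|^2\mid\theta^t]\le\|\delta_t\|^2-\frac{1-9\gamma}{\mathcal L}\|\delta_t\|_H^2\le\Big(1-\frac\mu{2\mathcal L}\Big)\|\delta_t\|^2.$$

Let $\mathcal E$ be the event that $\|\delta_t\|\le R$ for all $t\ge t_0$. The process $\|\delta_t\|^2$, stopped when it first exceeds $R^2$, is a nonnegative supermartingale. The maximal inequality gives $\Pr(\mathcal E^c)\le\beta$.

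Iterating the contraction on the event that no exit has yet occurred gives

$$\mathbb E[\|\delta_t\|^2\mathbf 1_{\mathcal E}]\le\beta R^2\Big(1-\frac\mu{2\mathcal L}\Big)^{t-t_0}.$$

The claim follows from (11). ∎

### B.3 Proof of Proposition 2

Smoothness gives $F_{t+1}\le F_t+X_t$, where

$$X_t=-\alpha\langle\nabla F(\theta^t),g_t(\theta^t)\rangle+\tfrac12L\alpha^2\|g_t(\theta^t)\|^2.$$

By (13), AS2 and the bound on $B$, we have $\|b_1\|\le\|\nabla F\|/16$. Also $\|b\|^2\le LB$, so $|\langle\nabla F,b\rangle|\le\|\nabla F\|^2/16+4LB$. Therefore

$$\begin{aligned}\mathbb E[X_t\mid\theta^t]&\le-\tfrac78\alpha\|\nabla F\|^2+4\alpha LB+\tfrac34\alpha\mu F_t+\tfrac32L\alpha^2\sigma^*\\&\le-\alpha\mu F_t+4\alpha L(B+\alpha\sigma^*).\end{aligned}\tag{16}$$

Iterating proves the claim. ∎

### B.4 Proof of Theorem 2

We compare SGD with a linear process while the risk is small, and then account for excursions to larger risk.

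Throughout, $C$ denotes an absolute constant that may change between occurrences. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and $\mathbb E_j$ for the expectation given the first $j$ steps. The case $N=0$ follows from Proposition 2, so assume $N>0$. Set

$$\rho=e^{-\alpha\mu/4},\quad\zeta=\sqrt{\omega+\eta},\quad\tilde N=\frac L\mu N=\eta F_c,\quad F_+=10^{-5}F_c,\quad F_-=\frac{F_+}M.$$

The absolute constant $M\ge2$ is chosen in Step 5, and the constants in Steps 1–4 do not depend on it. We take $c=10^{-5}/(8M)$. Then $8\tilde N\le F_-$ and $\zeta\le1$. Also $B\mathcal L/\mu\le N/F_c\le\eta$, so (16) applies. Finally, $\alpha L$ and $\alpha\mathcal L$ are at most $\omega$, and $N^*\le N\le\tilde N$.

**Step 1: the linear process.** Define

$$Y_0=-H^+b,\qquad Y_{j+1}=(I-\alpha H)Y_j-\alpha\xi_j.$$

Then $H^{1/2}(Y_n+H^+b)$ is a sum of independent centered vectors $V_0,\dots,V_{n-1}$, where $V_i$ has the law of $-\alpha H^{1/2}(I-\alpha H)^i(\xi-b)$. Summing a geometric series gives

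$$\tfrac\alpha2(1-e^{-2\alpha\mu n})P\preceq\sum_{i<n}\alpha^2H(I-\alpha H)^{2i}\preceq\tfrac\alpha2(1+\alpha L)P.$$

We have $\mathbb E\|\xi-b\|^2=\sigma^*-\|b\|^2$ and $\alpha\|b\|^2\le\omega B$. It follows that

$$\big|\tfrac12\mathbb E\|Y_n\|_H^2-N^*\big|\le CN(\omega+\rho^n).\tag{17}$$

The same series and $\|\alpha H^{1/2}(I-\alpha H)^i\|^2\le\alpha^2L$ give

$$\sum_i\mathbb E\|V_i\|^4\le\alpha^3L\,\mathbb E\|\xi-b\|^4\le16\alpha^2\sigma^2.$$

Independent centered vectors satisfy $\mathbb E\|\sum V_i\|^4\le3(\sum\mathbb E\|V_i\|^2)^2+\sum\mathbb E\|V_i\|^4$. Hence

$$\mathbb E\|Y_n\|_H^4\le CN^2.\tag{18}$$

**Step 2: coupling before exit.** Suppose $F_0\le F_-$. Define

$$D=F_0+\tilde N,\qquad\tau=\min\{j:F_j>F_+\},\qquad\delta_j=P(\theta^j-\theta^*),\qquad e_j=\delta_j-Y_j.$$

The noise $\xi_j$ cancels in the difference:

$$e_{j+1}=e_j-\alpha\big(Pm_j(\theta^j)-HY_j\big).$$

The vector in parentheses has conditional mean $He_j+R_j$, where $R_j=P\nabla F(\theta^j)-H\delta_j+Pb_1(\theta^j)$.

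On $\{\tau>j\}$, Proposition 1 gives $\gamma\le1/20$ and $2F_j\le1.15\|\delta_j\|_H^2$. By (5) and (13),

$$\|R_j\|_{H^+}^2\le72\,\frac{F_j+N}{F_c}\|\delta_j\|_H^2.$$

There are two cases.

- If $\|e_j\|_H\ge\|Y_j\|_H$, then $\|\delta_j\|_H\le2\|e_j\|_H$, and the last bound is at most $\|e_j\|_H^2/64$.
- Otherwise $\|\delta_j\|_H\le2\|Y_j\|_H$ and $F_j\le C\|Y_j\|_H^2$.

Since $2|\langle e,R\rangle|\le\frac18\|e\|_H^2+8\|R\|_{H^+}^2$, both cases give

$$2|\langle e_j,R_j\rangle|\le\tfrac14\|e_j\|_H^2+C\,\frac{\|Y_j\|_H^2+N}{F_c}\|Y_j\|_H^2.$$

Next, (13) and $H\preceq\mathcal LI$ give

$$\mathbb E_j\|Pm_j-HY_j\|^2\le\mathcal L\big(1.1\|e_j\|_H+2.1\|Y_j\|_H\big)^2\le\tfrac32\mathcal L\|e_j\|_H^2+C\mathcal L\|Y_j\|_H^2.$$

Expand $\|e_{j+1}\|^2$ and use $\alpha\mathcal L\le1/2$. On $\{\tau>j\}$, we obtain

$$\mathbb E_j\|e_{j+1}\|^2\le\|e_j\|^2-\alpha\|e_j\|_H^2+C\alpha\Big(\frac{\|Y_j\|_H^2+N}{F_c}+\alpha\mathcal L\Big)\|Y_j\|_H^2.$$

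Let $d_j=\mathbb E[\|e_j\|^2;\tau>j]$ and $h_j=\mathbb E[\|e_j\|_H^2;\tau>j]$, so that $\mu d_j\le h_j\le Ld_j$. Note that $N/F_c+\alpha\mathcal L=\mu\zeta^2/L$, and that $d_0\le4D/\mu$ by (7). Using (18), we get

$$d_{j+1}\le d_j-\alpha h_j+C\alpha\frac\mu L\zeta^2N,\qquad d_j\le\frac{4D}\mu\rho^{4j}+\frac{C\zeta^2N}L.\tag{19}$$

**Step 3: the risk before exit.** Let $a_n=\mathbb E[F_n;\tau>n]$. We claim that

$$a_n\le CN+C\rho^{2n}D,\tag{20}$$

$$-C\Big(\zeta N+\rho^nD+N\sqrt{\Pr(\tau\le n)}\Big)\le a_n-N^*\le C(\zeta N+\rho^nD).\tag{21}$$

On $\{\tau>n\}$, (4) gives $|2F_n-\|\delta_n\|_H^2|\le12\sqrt{F_n/F_c}\,\|\delta_n\|_H^2$. The two cases of Step 2 then show that

$$\big|F_n-\tfrac12\|Y_n\|_H^2\big|\le\|Y_n\|_H\|e_n\|_H+C\|e_n\|_H^2+CF_c^{-1/2}\|Y_n\|_H^3.$$

Taking expectations and using (18),

$$\big|a_n-\tfrac12\mathbb E[\|Y_n\|_H^2;\tau>n]\big|\le C\big(\sqrt{Nh_n}+h_n+\zeta N\big).\tag{22}$$

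In particular, $a_n\le C(N+h_n)$ for all $n$.

*Suppose $\rho^{2n}\le\mu/L$.* Then (19) gives $h_n\le Ld_n\le4\rho^{2n}D+C\zeta^2N$, which proves (20). Inequality (21) follows from (17), (22) and the bound $\mathbb E[\|Y_n\|_H^2;\tau\le n]\le CN\sqrt{\Pr(\tau\le n)}$.

*Suppose $\rho^{2n}>\mu/L$.* Then $N^*\le N\le\rho^{2n}D$, so both claims follow once we show $a_n\le C\rho^{2n}D$. If $\alpha\mu n\le1$, this follows from Proposition 2.

Otherwise, let $J=\lfloor\rho^{2n}/(\alpha\mu)\rfloor$. Since $\rho^{2n}/(\alpha\mu)>1/(\alpha L)\ge2$,

$$\frac1{2L}\le\frac{\rho^{2n}}{2\mu}\le\alpha J\le\frac{\rho^{2n}}\mu,\qquad J\le\frac1{\alpha\mu}<n.$$

Sum the first inequality of (19) over $n-J\le j<n$, and bound $d_{n-J}$ by the second. Some $j$ in this range satisfies

$$h_j\le\frac{d_{n-J}}{\alpha J}+CN\le C\rho^{2n}D.$$

Thus $a_j\le C\rho^{2n}D$. By (16), $a_{i+1}\le a_i+4\alpha LN$ for all $i$. Hence $a_n\le a_j+4\rho^{2n}\tilde N\le C\rho^{2n}D$, as required.

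**Step 4: exits and returns.** Define the convex function $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(v)=\min\{1,(2v/F_+-1)_+\}.$$

It vanishes for $v\le F_+/2$, and $\Phi(v)\ge v/4$ for $v\ge F_+$. It also satisfies

$$\Phi(v+X)\le\Phi(v)+\Phi'(v)X+\min\{X^2/F_+,|X|\}.$$

Apply this with $v=F_j$ and $X=X_j$ on $\{\tau>j\}$. If $\Phi'(F_j)>0$, then $F_j\ge8\tilde N$. So (16) and convexity give

$$\Phi'(F_j)\,\mathbb E_jX_j\le-\tfrac12\alpha\mu F_j\Phi'(F_j)\le-\tfrac12\alpha\mu\Phi(F_j).$$

Also $|X_j|\le\alpha\|\nabla F\|\|g\|+L\alpha^2\|m\|^2+L\alpha^2\|\xi\|^2$. We use the quadratic branch of the minimum for the first and third terms, and the linear branch for the second. By (13) and $F_j\le F_+$, the expected remainder is at most

$$C\Big(\frac{\alpha^2LF_j(\mathcal LF_++\sigma^*)}{F_+}+\alpha^2L\mathcal LF_j+\frac{L^2\alpha^4\mathbb E\|\xi\|^4}{F_+}\Big)\le C\alpha\mu\zeta^2(F_j+N).$$

Here we used $L\alpha^3\mathbb E\|\xi\|^4\le N^2$ and $\tilde N/F_+\le C\eta$. Therefore, on $\{\tau>j\}$,

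$$\mathbb E_j\Phi(F_{j+1})\le\rho\,\Phi(F_j)+C\alpha\mu\zeta^2(F_j+N).$$

Since $\Phi(F_0)=0$, telescoping gives, for $v\in\{\rho,1\}$,

$$\mathbb E\big[v^{-(\tau\wedge n)}\Phi(F_{\tau\wedge n})\big]\le C\alpha\mu\zeta^2\sum_{j<n}v^{-j-1}(a_j+N).$$

Substituting (20) yields

$$Q_n:=\mathbb E[\rho^{n-\tau}F_\tau;\tau\le n]\le C\zeta^2(N+\rho^nD),\qquad\Pr(\tau\le n)\le C\zeta^2\,\frac{D+\alpha\mu nN}{F_+}.\tag{23}$$

Now consider instead a starting point with $F_0>F_-$, and let $\tau'$ be the first time that $F_j\le F_-$. Before $\tau'$, (16) gives $\mathbb E_jF_{j+1}\le\rho^2F_j$. Consequently,

$$\mathbb E[F_n;\tau'>n]\le\rho^{2n}F_0,\qquad\mathbb E\rho^{-\tau'}\le C\sqrt{F_0/F_-}.\tag{24}$$

For the second bound, insert $\Pr(\tau'>j)\le\min\{1,\rho^{2j}F_0/F_-\}$ into

$$\mathbb E\rho^{-\tau'}=1+(\rho^{-1}-1)\sum_{j\ge0}\rho^{-j}\Pr(\tau'>j),$$

and sum the two geometric series.

**Step 5: combining the excursions.** Let $C_1\ge1$ bound the constants in (21), (23) and (24). Choose

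$$M=36C_1^4,\qquad T=\lfloor F_-/(\alpha\mu N)\rfloor\ge1.$$

For $F_0\le F_-$, (23) gives $\Pr(\tau\le T)\le3C_1\zeta^2/M$. We prove by induction on $n\le T$ that every such starting point satisfies

$$\mathbb EF_n\le N^*+4C_1\zeta N+3C_1\rho^nD.\tag{25}$$

Let $\tau'$ now be the first time after $\tau$ that $F_j\le F_-$. We split the expectation into three events.

- The event $\{\tau>n\}$ contributes at most $N^*+C_1(\zeta N+\rho^nD)$, by (21). For $n=0$, this is the only event.
- The event $\{\tau\le n<\tau'\}$ contributes at most $Q_n$, by (24) and the strong Markov property.
- On $\{\tau'\le n\}$, the induction hypothesis applies from time $\tau'\ge1$, where $F_{\tau'}+\tilde N\le2F_-$.

Since $F_\tau>MF_-$, (24) gives $F_-\mathbb E_\tau\rho^{-(\tau'-\tau)}\le C_1M^{-1/2}F_\tau$. The third event therefore contributes at most

$$(1+4C_1)N\Pr(\tau\le n)+6C_1^2M^{-1/2}Q_n\le C_1\zeta N+Q_n.$$

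Adding the three bounds and using (23) proves (25). Since $\mathbb EF_n\ge a_n$, (21) supplies the corresponding lower bound. Thus

$$|\mathbb EF_n-N^*|\le C\zeta N+C\rho^n(F_0+\tilde N)\tag{26}$$

whenever $F_0\le F_-$ and $n\le T$.

If $F_0>F_-$ and $n\le T$, apply (26) from the first entrance time $\tau'$. By (24),

$$|\mathbb EF_n-N^*|\le\rho^{2n}F_0+N\Pr(\tau'>n)+C\zeta N+C\rho^nF_-\mathbb E\rho^{-\tau'}\le C\zeta N+C\rho^nF_0.$$

So (26) holds for every starting point when $n\le T$.

Finally, for $n>T$, apply (26) conditionally on $\theta^{n-T}$, and bound $\mathbb EF_{n-T}$ by Proposition 2. This gives

$$|\mathbb EF_n-N^*|\le C\zeta N+C\rho^nF_0+C\rho^T\tilde N.$$

Since $\rho^T\le4/(\alpha\mu T)\le8N/F_-$, the last term is at most $C\eta N$. This proves (6). ∎

### B.5 Proof of Theorem 3

**A binary building block.** Let $h$ be the smooth, odd, increasing function defined by $\cosh h(R)=e^{R^2/2}$. Then $h'(R)^2=R^2/(1-e^{-R^2})$, so

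$$h'(0)=1,\qquad h'(R)>|R|,\qquad1\le h'(R)^2\le1+R^2.$$

Take a uniform label $k\in\{\pm1\}$ and a smooth function $R(\theta)$ with $R(0)=0$. Let the student predict

$$\phi(k)=\tfrac12\exp\big(kh(R)-R^2/2\big).$$

Its excess loss is $R^2/2$, and

$$\|\Delta_\theta\|\le2|R|\,\|\nabla R\|+\|\nabla R(\theta)-\nabla R(0)\|.\tag{27}$$

With the teacher $q(k)=(1+k\epsilon)/2$, the training loss is $R^2/2-\epsilon h(R)$, up to a constant.

**Part (c).** Let $\theta\in\mathbb R$. Take two inputs, with $R=\theta$ on an input of probability $\mu$ and $R=0$ on the other. Then $F=\mu\theta^2/2$. Use $\epsilon=1$ on the first input and $\epsilon=0$ on the second, so that $B=\mu$. By (27), AS3 and (3) hold with $\mathcal L=4$.

Whenever the first input is drawn, $\theta$ increases by $\alpha(h'(\theta)-\theta)$. This increment is continuous and positive, so $\theta^t\to\infty$ almost surely.

**The student for (a) and (b).** Fix smooth functions with the following properties.

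- $\Omega$ is nondecreasing on $[0,\infty)$, equals $t^2/2$ on $[0,3]$, and is constant on $[4,\infty)$.
- $\Gamma$ is supported in $[1/4,3]$ and equals one on $[1/2,2]$.
- $\Psi$ is supported in $[-1,1]$, with $\Psi(0)=0$ and $\Psi'(0)=1$.
- $\chi\ge0$ is supported in $[1/2,2]$ and equals one on $[3/4,3/2]$.

Choose $c_1>0$ with $c_1\|\Gamma'\|_\infty\|\Psi\|_\infty\le1/8$. Let $\mu_0$ be sufficiently small, let $\mu_0\le a\le1/2$, and let $n\le1/\mu_0$ be a positive integer. For $\theta=(v,z)\in\mathbb R^n\times\mathbb R$, put $z_0=c_1a/\mu_0$ and

$$W(v,z)=a^2\chi\Big(\frac z{z_0}\Big)\left[\Omega\Big(\frac{\|v\|}a\Big)-c_1\Gamma\Big(\frac{\|v\|}a\Big)\Psi\Big(\frac{z-z_0}a\Big)\right].$$

Uniformly in $n$, we have $|W|\le Ca^2$, $\|\nabla W\|\le Ca$ and $\|\nabla^2W\|\le C$. The function $W$ vanishes outside the slab $z_0/2\le z\le2z_0$. On this slab, $\mu_0z^2\asymp a^2/\mu_0$, which dominates $|W|$.

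The input $x$ is uniform on $\{1,\dots,n\}$, and the label consists of two independent uniform bits. The student is the product of two blocks, with

$$R_1=v_x,\qquad R_2=\operatorname{sign}(z)\sqrt{\mu_0z^2+2W(v,z)}.$$

Both functions are smooth, since $R_2=\sqrt{\mu_0}\,z$ outside the slab. AS4 holds at the origin, $p_{\min}=1/4$, and

$$F=\frac{\|v\|^2}{2n}+\frac{\mu_0z^2}2+W.$$

*Verification of AS3.* The Hessian of $F$ is bounded by an absolute constant. Also $\|\nabla R_2\|\le C\sqrt{\mu_0}$ everywhere, and $\nabla R_2=\nabla R_2(0)$ outside the slab. On the slab, $F\ge ca^2/\mu_0\ge c\mu_0$. So (27) gives $\mathbb E\|\Delta_\theta\|^2\le CF$. Hence AS3 holds with an absolute constant $\Lambda\ge4$. After enlarging $\Lambda$, (3) holds for all teachers that output probability vectors.

*Verification of AS2.* Outside the slab, $\|\nabla F\|^2\ge2\mu_0F$. On the slab, the choice of $c_1$ makes $\nabla_vW$ a nonnegative multiple of $v$, so $\|\nabla_vF\|\ge\|v\|/n$. There are two further cases.

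- If $\|v\|/a\in[1/4,3]$ and $|z-z_0|\le a$, then $\chi=1$ and $\|\nabla_vF\|\ge a/8$.
- Otherwise the term $\Gamma\Psi$ vanishes near the point, and $\partial_zF\ge\mu_0z_0/2-Ca^2/z_0\ge c_1a/4$.

On the slab, $F\le\|v\|^2/(2n)+Ca^2/\mu_0$. Together these bounds give AS2 with constant $c_2\mu_0$, for an absolute $c_2\in(0,1]$.

We now set $\mu_0=\mu/c_2$ and $a=\sqrt{\nu/2}$. With suitable constants in the theorem, $\mu_0$ is small, $\mu_0\le a\le1/2$, and $\alpha\le\mu_0$.

**The trap.** The teacher has parameter $\epsilon$ on the first bit and is exact on the second. Start at $z=z_0$ with $\|v\|=a$, so that $F_0\le C\nu/\mu$. As long as $z=z_0$ and $a/2\le\|v\|\le2a$, we have $\partial_zW=-\mu_0z_0$ and $\nabla_vW=v$. The update is then

$$z^+=z_0,\qquad v^+=(1-\alpha)v-\alpha\big(v_x-\epsilon h'(v_x)\big)\mathbf e_x,\tag{28}$$

where $\mathbf e_x$ is the $x$-th coordinate vector. At all such points, $F\ge\mu_0z_0^2/2\ge c\nu/\mu$.

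**Part (a).** Take $n=1$, $v^0=a$ and $\epsilon=2a/h'(a)\le1$. The starting point is a fixed point of (28). Moreover, $B=\sigma=\epsilon^2\in[\nu,2\nu]$, so $\nu\le N\le4\nu$.

**Part (b).** Take $n=\lfloor1/\mu_0\rfloor$ and $\epsilon=\pm\sqrt{\nu/\alpha}$, with a fresh uniform sign at each step. The teacher is unbiased and outputs probability vectors. Since $\|\xi\|=|\epsilon|$, we have $N=\alpha\sigma^*=\nu$.

Let $U=\|v\|^2/a^2-1$. While $|U|\le1/2$, (28) gives

$$\|v^+\|^2=(1-\alpha)^2\|v\|^2-2\alpha(1-\alpha)v_x\big(v_x-\epsilon h'(v_x)\big)+\alpha^2\big(v_x-\epsilon h'(v_x)\big)^2.$$

Use $\alpha\epsilon^2=2a^2$, $\mathbb Ev_x^2=\|v\|^2/n$ and $1\le h'(v_x)^2\le1+v_x^2$. Conditionally on the current iterate, we get

$$|U^+-U|\le C\sqrt\alpha,\qquad\mathbb E[U^+-U]=-2\alpha U+O(\alpha\mu_0),\qquad\mathbb E(U^+-U)^2\le C\alpha\mu_0.$$

The increments of $V=U/\sqrt{\mu_0}$ are thus bounded by an absolute constant. Taylor's theorem gives

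$$\mathbb E[\cosh V^+-\cosh V]\le\alpha(-2V\sinh V+C\cosh V)\le C'\alpha.$$

Initially $V=0$. By optional stopping, the probability that $|U|$ exceeds $1/2$ by time $t$ is at most

$$\frac{1+C'\alpha t}{\cosh\big(1/(2\sqrt{\mu_0})\big)}.$$

For small $\mu_0$, this is at most $1/2$ whenever $\alpha t\le e^{1/(4\sqrt{\mu_0})}$. On the complementary event the iterate remains in the trap, so $\mathbb EF_t\ge c\nu/\mu$. ∎

## Appendix C: Limitations

- AS2–AS4 are global and restrictive. Proposition 1 makes this concrete, since they force the minimizers to form an affine space. Our argument needs AS3 for the one-hot loss, as it is stated in Morad et al. (2026).
- We analyze single independent samples from $\mathcal P$. Repeated passes over a finite sample are not covered. For teachers whose outputs leave the simplex, Theorem 2 needs a finite fourth moment of the gradient noise.
- The absolute constants are not optimized, and the transient in (6) has exponent $\alpha\mu/4$ where (1) has $\alpha\mu$.
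- Theorem 3 establishes sharpness for $L\asymp\mathcal L$ and constant $p_{\min}$. We do not claim that the dependence on $p_{\min}$ is optimal.
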